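# PurePlanner: a scalable and near-optimal mechanism for marginals under pure differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

ResidualPlanner finds the best Gaussian noise for any workload of marginals without enumerating the record domain. Gaussian noise does not provide pure $\varepsilon$-differential privacy. Under pure privacy, the Laplace mechanisms that scale can be polynomially suboptimal, while the general near-optimal mechanisms take time exponential in the number of attributes.

We propose PurePlanner, which adds a sparse set of phantom records with Laplace weights to Gaussian noise in the residual basis. It satisfies pure differential privacy, gives unbiased and consistent marginals, and runs in time polynomial in the number of attributes and the size of the requested tables. For $\varepsilon\le1$ and every workload whose marginals have at most $k$ attributes, its loss is within a factor depending only on $k$ of the worst-case loss of **any** $\varepsilon$-differentially private mechanism, including biased and data-dependent ones. The result rests on an explicit formula for the cost of pure privacy and a matching lower bound.

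For all $k$-way marginals with fixed $k\ge3$, we also bound the leading constant as the number of attributes grows. On binary attributes, a simple version of the mechanism has variance within a factor 1.39 of the optimum. This factor tends to 1 as $k$ or the attribute size grows.

## 1 Introduction

A marginal counts the records that take each combination of values on a few attributes. Data curators publish many such tables at once. Analysts prefer privacy noise that is unbiased and has a known distribution, because they can then account for it.

For Gaussian noise, this problem is solved. ResidualPlanner [1] splits the marginals into orthogonal pieces called residuals and chooses one noise scale for each. Its privacy cost and variances have closed forms, so a small convex program finds the best Gaussian matrix mechanism for a user's loss function. Its authors ask how far this combination of scalability, flexible losses and optimality extends, and they list Laplace noise as an open direction.

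The reason to use Laplace noise is pure differential privacy, so we ask for the best purely private mechanism of any kind. The K-norm mechanism and its refinements [2,3] come within polylogarithmic factors of it. However, they sample from the convex hull of the answer vectors of all possible records. For marginals this body has exponentially many vertices, and optimizing over it includes maximum cut as a special case. Even for all $k$-way marginals on binary data, efficient mechanisms of optimal order were known, to our knowledge, only for $k\le2$ [4,5].

We make the following contributions.

1. **PurePlanner.** We give a polynomial-time, unbiased, purely private mechanism for arbitrary marginal workloads. Its approximation factor is $O(\min\{k^{2k+5},\,k^6\ln n_{\max}\})$, where $n_{\max}$ is the largest attribute size. For fixed $k$, this is bounded independently of the number of attributes, their sizes, the workload and the loss (Theorem 4).
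2. **A privacy cost for pure privacy.** We give a combinatorial formula that determines, up to this factor, which accuracies can be achieved simultaneously. The lower bound holds against all mechanisms (Theorem 2).
3. **A conversion for all Gaussian matrix mechanisms.** On a domain of $N$ records, any Gaussian matrix mechanism of privacy cost 1 can be made $\varepsilon$-differentially private with variances multiplied by at most $(2+o(1))\ln N/\varepsilon^2$. The domain is never enumerated. This covers the range and prefix workloads of ResidualPlanner+ (Theorem 1).
4. **Leading constants.** For all $k$-way marginals, the constant 2 above is optimal in the limit of large $k$, or of large attributes with $k\ge3$ (Theorem 6). In contrast, every Laplace matrix mechanism on $d$ binary attributes is suboptimal by a factor $\tilde\Omega(d^{k-1})$ (Theorem 7).

Section 2 gives background and Section 3 discusses related work. Section 4 presents PurePlanner. Section 5 studies $k$-way marginals, and Section 6 concludes. Proofs are in the appendix.

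## 2 Preliminaries

A record $x$ has $d$ attributes, and attribute $i$ takes values in a set $X_i$ of size $n_i\ge2$. A dataset $D$ is a finite multiset of records. Table 1 lists the remaining notation. We write $\mathbb E_x$ for the average over a uniformly random record, and $\mathbb E_I$ for the average over the attributes in $I$ with the others held fixed.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $X_A$, $N_A$, $N$ | $\prod_{i\in A}X_i$, its size, and $N_{[d]}$ |
| $m_A$, $p_A$ | $\prod_{i\in A}(n_i-1)$ and $m_A/N_A$ |
| $Q_W(D)\in\mathbb R^{X_W}$ | marginal on the attribute set $W$ |
| $\mathcal W$, $\mathcal A$ | workload of attribute sets, and its closure under subsets |
| $k$, $n_{\rm cells}$ | $\max_{W\in\mathcal W}\lvert W\rvert\ge1$, and $\sum_{W\in\mathcal W}N_W$ |
| $[C,S]$ | the interval $\{A\in\mathcal A: C\subseteq A\subseteq S\}$ |
| $\gamma$, $\Phi$ | standard Gaussian density and distribution function |

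### 2.1 Differential Privacy

**Definition 1 (Pure differential privacy [6]).** A mechanism $\mathcal M$ is $\varepsilon$-DP if $P(\mathcal M(D)\in E)\le e^\varepsilon P(\mathcal M(D')\in E)$ for every event $E$ and all $D,D'$ that differ by adding or removing one record.

We assume $0<\varepsilon\le1$ throughout. The error of $\mathcal M$ on a marginal $W$ is
$$\mathrm{err}_W(\mathcal M)=\sup_D\ \mathbb E\|\mathcal M_W(D)-Q_W(D)\|^2/N_W .$$
As in [2,3], the supremum is over datasets of all sizes. We consider mechanisms whose errors are finite.

**Definition 2 (Hiding).** A random vector $Z$ *hides* $v$ at cost $\varepsilon$ if, for every event $E$,
$$e^{-\varepsilon}P(Z\in E)\le P(Z+v\in E)\le e^{\varepsilon}P(Z\in E).$$

Hiding is preserved by adding independent noise to $Z$, and by applying the same linear map to $Z$ and $v$. If $Z$ hides several vectors, it hides their sum at the sum of the costs. If $Z$ hides every $b(x)$ at cost $\varepsilon$, then $\sum_{x\in D}b(x)+Z$ is $\varepsilon$-DP.

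### 2.2 Matrix Mechanisms and Residuals

A Gaussian matrix mechanism releases $\sum_{x\in D}b(x)+G$, where $G$ is standard Gaussian, and reconstructs unbiased answers linearly [7]. Its privacy cost is $\max_x\|b(x)\|^2$. A Laplace matrix mechanism instead requires $\|b(x)\|_1\le1$ and uses independent Laplace noise of scale $1/\varepsilon$.

We use the residuals of [1] in normalized form. Let $P_A=\bigotimes_{i\in A}(\mathrm{Id}-\mathbf 1\mathbf 1^T/n_i)$. Its range $U_A\subseteq\mathbb R^{X_A}$ has dimension $m_A$. Define the unit vector $u_A(x)=P_Ae_{x_A}/\sqrt{p_A}$, where $e_{x_A}$ is the indicator of the cell containing $x$. The following identities can be checked one attribute at a time:
$$\langle u_A(x),u_A(x')\rangle=\prod_{i\in A}\rho_i,\qquad \rho_i=\begin{cases}1&x_i=x_i'\\-1/(n_i-1)&x_i\ne x_i',\end{cases}\tag{1}$$
$$\mathbb E_{\{i\}}u_A=0\ \ (i\in A),\qquad \mathbb E_xu_Au_A^T=P_A/m_A,\qquad \mathbb E_xu_Au_B^T=0\ \ (A\ne B).\tag{2}$$

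For $A\subseteq W$, define $J_{W,A}:U_A\to\mathbb R^{X_W}$ by $(J_{W,A}z)(c)=\sqrt{p_A}\,z(c_A)/N_{W\setminus A}$. The ranges of these maps are orthogonal and span $\mathbb R^{X_W}$, and
$$Q_W(D)=\sum_{A\subseteq W}J_{W,A}\sum_{x\in D}u_A(x).\tag{3}$$

We describe accuracy by *precisions* $\tau_A>0$ for $A\in\mathcal A$. If the error in each residual $A$ has expected squared norm $m_A/\tau_A^2$, then the mean squared error per cell of $W$ is
$$V_W(\tau)=\sum_{A\subseteq W}\frac{p_A^2}{N_{W\setminus A}^2\,\tau_A^2}.\tag{4}$$
Finally, let $\phi(x)=(\tau_Au_A(x))_{A\in\mathcal A}$, a vector of norm $\|\tau\|$ in $U=\bigoplus_AU_A$. ResidualPlanner is the Gaussian matrix mechanism with $b=\phi$, and its privacy cost is $\|\tau\|^2$.

**Example 1.** For binary attributes coded as $\pm1$, each $U_A$ is a line, and $u_A(x)$ can be identified with the parity $\prod_{i\in A}x_i$.

## 3 Additional Related Work

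Weighted Fourier factorizations [8] and QuerySmasher [9] extend ResidualPlanner to further workloads, still with Gaussian noise. Purely private releases of marginals have used Laplace noise on Fourier coefficients [10] or on optimized strategy queries [7,11]. Theorem 7 applies to the linear reconstructions from all of these.

For all $k$-way binary marginals with fixed $k$, Nikolov [5] determined the optimal order of error at every dataset size. On large datasets, the mean squared error per cell is $\Theta(d^{k+1}/\varepsilon^2)$. He gave an efficient mechanism for $k=2$ and noted that none was known for $k\ge3$. We attain the large-dataset rate efficiently for every $k$. We do not address small datasets, where bias helps [5,12]. Efficient K-norm samplers exist for some other statistics [4,13]. Recent work also treats two-way marginals [14] and moment tensors on the Euclidean ball [15].

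Several of our tools have precedents:

- Lin et al. [16] obtain pure from approximate privacy by a different random perturbation.
- Sampling only the nonzero part of the noise on a large domain appears in [17].
- The reduction to additive noise follows the averaging idea of [3]. Nikolov and Tang [18] use the Hammersley–Chapman–Robbins inequality for privacy lower bounds.
- Lemma 4 uses Knothe's map [19] in the manner of transport proofs of isoperimetry.
- The constraints with $C=\emptyset$ in Definition 3 resemble those of the nonhierarchical random energy model [20].
- Theorem 6 uses the truncated second moment method for $p$-spin models [21].

## 4 PurePlanner

We first describe the supported losses and the base noise. We then define the privacy cost, give the measurement and reconstruction steps, and show how to select the parameters.

### 4.1 Loss Functions Supported by PurePlanner

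A *loss* is a convex, nondecreasing, positively homogeneous function $\mathcal L$ of the errors $(\mathrm{err}_W)_{W\in\mathcal W}$. Weighted sums and weighted maxima are examples. PurePlanner gives all cells of a marginal the same variance. Its guarantees therefore also hold if $\mathrm{err}_W$ is defined by the worst cell.

### 4.2 Base Noise used by PurePlanner

A *$q$-spike* is a random variable that is standard Laplace with probability $q$ and zero otherwise. It has mean 0 and variance $2q$. The Gaussian log-density is steep only in its tails, so a rare spike is enough to bound its slope.

**Lemma 1.** Let $G$ be standard Gaussian, let $v\ne0$, and let $\eta$ be an independent $q$-spike with $0<q\le1/2$. Then $G+\eta v/\|v\|$ hides $v$ at cost $(1+\sqrt{2\ln(1/q)})\,\|v\|$.

One Gaussian vector can serve many directions, each with its own spike. When we analyze one direction, the other spikes are independent noise and do no harm. This gives a general conversion.

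**Theorem 1.** Take a Gaussian matrix mechanism with $\|b(x)\|\le1$. Let $0<\beta\le1$ and $a=1+\sqrt{2\ln(N/\beta)}$, and let the $\eta_x$ be independent $(\beta/N)$-spikes. Then
$$\sum_{x\in D}b(x)+\frac a\varepsilon\Big(G+\sum_{x:\,b(x)\neq0}\eta_x\frac{b(x)}{\|b(x)\|}\Big)$$
is $\varepsilon$-DP. The original reconstruction remains unbiased, and each variance is multiplied by at most $(1+2\beta)a^2/\varepsilon^2$. The expected number of nonzero spikes is at most $\beta$.

This noise is within total variation distance $\beta$ of a Gaussian, so Gaussian confidence intervals lose at most $\beta$ in coverage. Like the rest of the noise, the number of spikes must be kept secret.

### 4.3 The Cost of Pure Privacy

The factor $\ln N$ is not always needed. A single histogram, for instance, can be released with variance $2/\varepsilon^2$. The next definition accounts for the structure of the workload. For $C\in\mathcal A$ and $C\subseteq S\subseteq[d]$, put $\ell(C,S)=1+\ln N_{S\setminus C}$.

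**Definition 3 (Pure privacy cost).**
$$\mathrm{pure}(\tau)=\max\Big\{\sum_{A\in\mathcal A}\tau_A\sqrt{h_A}\ :\ h\ge0,\ \ \sum_{A\in[C,S]}h_A\le\ell(C,S)\ \text{ for all }C,S\Big\}.$$

**Example 2.** The constraints with $C=S$ give $\mathrm{pure}(\tau)\le\sum_A\tau_A$, which corresponds to sequential composition. The interval $[\emptyset,[d]]$ gives $\mathrm{pure}(\tau)\le\sqrt{1+\ln N}\,\|\tau\|$, which corresponds to Theorem 1. Now suppose attribute $g$ records a county. The intervals $[\emptyset,[d]\setminus\{g\}]$ and $[\{g\},[d]]$ cover $\mathcal A$ and give a bound independent of the number of counties. This corresponds to parallel composition.

Our main lower bound says that every mechanism must pay this cost.

**Theorem 2.** For every $\varepsilon$-DP mechanism $\mathcal M$, there are precisions $\tau$ such that $V_W(\tau)\le\mathrm{err}_W(\mathcal M)$ for all $W\in\mathcal W$, and
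$$\mathrm{pure}(\tau)\le K\varepsilon,\qquad K=O\big(\min\{k^{k+2},\ k^{5/2}\sqrt{\ln n_{\max}}\}\big).$$

### 4.4 Measurement and Reconstruction

Besides $\tau$, the mechanism takes weights $\mu_{C,S}\ge0$ on the intervals. Define
$$B=\sum_{C,S}\mu_{C,S}\,\ell(C,S),\qquad w_A=\sum_{(C,S):\,A\in[C,S]}\mu_{C,S}.$$
We require $w_A>0$ for all $A$. We also require $\mu$ to be *nested*: for each $C$, the sets $S$ with $\mu_{C,S}>0$ form a chain.

The weights split each record's vector as $\phi(x)=\sum_{C,S}\phi^{C,S}(x)$. Block $A$ of $\phi^{C,S}(x)$ equals $(\mu_{C,S}/w_A)\tau_Au_A(x)$ if $A\in[C,S]$, and is zero otherwise. This piece depends only on $x_S$, and its norm $t_{C,S}$ does not depend on $x$.

**Algorithm 1: Measurement and reconstruction**

1. Draw a standard Gaussian vector $Z\in U$.
2. For each $(C,S)$ with $\mu_{C,S}>0$ and each $c\in X_S$, add $\eta\,\phi^{C,S}(c)/t_{C,S}$ to $Z$. Here $\eta$ is a fresh spike with parameter $q_{C,S}=4^{-k-1}N_{S\setminus C}^{-2}$. Generate only the nonzero spikes, by sampling the geometric gaps between them.
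3. Set $\omega=\sum_{x\in D}\phi(x)+Z$.
4. For each $W\in\mathcal W$, return $\sum_{A\subseteq W}J_{W,A}\,\omega_A/\tau_A$.

**Theorem 3.** Algorithm 1 is $\varepsilon$-DP whenever $16kB\sum_A\tau_A^2/w_A\le\varepsilon^2$. Its marginals are unbiased and mutually consistent. All cells of $W$ have the same variance, which lies between $V_W(\tau)$ and $2V_W(\tau)$.

The exact covariance is given by (11) in Appendix B.

### 4.5 Optimizing the Selection

There are exponentially many intervals, but nested weights have a short description. For each $C\in\mathcal A$, take numbers $y_C\ge0$ and $y_{C,i}\in[0,y_C]$ for $i\notin C$. Let $\mu_{C,S}$ be the measure of the set of $z\in(0,y_C)$ for which $S=C\cup\{i:y_{C,i}>z\}$. These weights are nested, and
$$B(y)=\sum_C\Big(y_C+\sum_{i\notin C}y_{C,i}\ln n_i\Big),\qquad w_A(y)=y_A+\sum_{C\subsetneq A}\ \min_{i\in A\setminus C}y_{C,i}.$$

**Lemma 2.** $\mathrm{pure}(\tau)^2=\min_yB(y)\sum_A\tau_A^2/w_A(y)$.

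PurePlanner runs Algorithm 1 on a solution, optimal up to an absolute constant, of
$$\min_{\tau,y}\ \mathcal L\big((V_W(\tau))_W\big)\quad\text{s.t.}\quad B(y)\le1,\quad\sum_A\frac{\tau_A^2}{w_A(y)}\le\frac{\varepsilon^2}{16k}.\tag{5}$$
This program is convex, since $V_W$ is convex, $B$ is linear and $w_A$ is concave. By Lemma 2, its feasible precisions are exactly those with $4\sqrt k\,\mathrm{pure}(\tau)\le\varepsilon$.

**Theorem 4.** For every marginal workload and every loss, PurePlanner is $\varepsilon$-DP, and its loss is at most
$$O(kK^2)=O\big(\min\{k^{2k+5},\ k^6\ln n_{\max}\}\big)$$
times that of any $\varepsilon$-DP mechanism $\mathcal M$. Moreover, some $\varepsilon$-DP setting of Algorithm 1 has cell variance at most $32kK^2\,\mathrm{err}_W(\mathcal M)$ for all $W$ simultaneously.

*Proof.* Take $\tau$ from Theorem 2. Then $\tau/(4\sqrt kK)$ is feasible for (5), and this rescaling multiplies each $V_W$ by $16kK^2$. Apply Theorem 3. ∎

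### 4.6 Computational Complexity

We count real arithmetic operations, scalar random draws and evaluations of $\mathcal L$.

**Theorem 5.** Selection, noise generation and reconstruction take expected time polynomial in $d$ and $n_{\rm cells}$. The data is read once. The expected number of nonzero spikes is at most $n_{\rm cells}$.

## 5 The Price of Pure Privacy for $k$-way Marginals

Suppose every attribute has size $n$, and the workload consists of all $M=\binom dk$ marginals on $k$ attributes. Let $\mathrm{OPT}$ be the infimum of $M^{-1}\sum_W\mathrm{err}_W$ over all $\varepsilon$-DP mechanisms. Evaluating Definition 3 gives its order.

**Corollary 1.** For fixed $k$ and all $d\ge k$ and $n\ge2$, $\ \mathrm{OPT}=\Theta\big(M\min\{M,\ d\ln n\}/\varepsilon^2\big)$.

Independent Laplace noise on each table has variance $2M^2/\varepsilon^2$. It therefore has the optimal order exactly when $\ln n=\Omega(M/d)$.

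We can also bound the leading constant. For $-1/(n-1)\le\rho\le1$, let $\mathrm{kl}(\rho)$ be the relative entropy of $\mathrm{Bernoulli}(\rho+(1-\rho)/n)$ from $\mathrm{Bernoulli}(1/n)$. Define
$$c_{n,k}=\inf_{\rho:\ \rho^k>0}\ (1+\rho^{-k})\,\mathrm{kl}(\rho).$$

**Theorem 6.** Fix $n\ge2$ and $k\ge3$. As $d\to\infty$,
$$c_{n,k}-o(1)\ \le\ \frac{\varepsilon^2\,\mathrm{OPT}}{(1-1/n)^{2k}\,Md}\ \le\ 2\ln n+o(1).$$
The upper bound is attained by applying Theorem 1 to ResidualPlanner. We have $c_{2,k}\ge1$, and $c_{n,k}/(2\ln n)\to1$ when either $n$ or $k$ tends to infinity with the other fixed.

On binary data the two bounds thus differ by a factor of at most $2\ln2<1.39$. Optimizing the strategy of a Laplace matrix mechanism cannot come close.

**Theorem 7.** Fix $k$ and let $n=2$. Every Laplace matrix mechanism has average cell variance $\Omega\big(d^{2k}/(\varepsilon^2\ln^kd)\big)$.

## 6 Conclusion and Future Work

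For marginals of bounded order, scalability, flexible losses and optimality up to a constant can all be achieved under pure privacy. The comparison holds against every mechanism.

The constants in Theorem 4 are large, and we do not know whether its factor can be made polynomial in $k$ alone. We have not run experiments or designed a finite-precision sampler. It also remains open to extend Definition 3 to range queries, where Theorem 1 applies but need not be optimal.

## References

[1] G. He, Y. Xiao, L. Toksoz, Z. Ding, D. Zhang, D. Kifer. ResidualPlanner+: a scalable matrix mechanism for marginals and beyond. arXiv:2305.08175.

[2] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[3] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.

[4] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

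[5] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA 2023.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[7] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism. VLDB Journal, 2015.

[8] C. J. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations. arXiv:2512.21499.

[9] G. He et al. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868.

[10] B. Barak et al. Privacy, accuracy, and consistency too. PODS 2007.

[11] R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. HDMM. arXiv:2106.12118.

[12] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[13] M. Joseph, A. Yu. Some constructions of private, efficient, and optimal K-norm and elliptic Gaussian noise. arXiv:2309.15790.

[14] Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

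[15] Settling pure differentially private covariance estimation. arXiv:2612.11336.

[16] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.

[17] G. Cormode, C. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. ICDT 2012.

[18] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[19] H. Knothe. Contributions to the theory of convex bodies. Michigan Math. J., 1957.

[20] E. Bolthausen, N. Kistler. On a nonhierarchical version of the generalized random energy model. Ann. Appl. Probab., 2006.

[21] M. Talagrand. Rigorous low-temperature results for the mean field p-spins interaction model. Probab. Theory Related Fields, 2000.

[22] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. ZAMM, 1941.

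[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A: Optimality Proof of PurePlanner

This appendix proves Theorem 2. We first replace an arbitrary mechanism by additive noise on the residuals. The gradient of its smoothed log-density defines a random function on records. Privacy makes this function $O(\varepsilon)$ everywhere, while accuracy makes it close in mean square to a Gaussian function.

Closeness in mean square does not control maxima, since the two functions may differ on rare records. We therefore construct a distribution on records under which the Gaussian function is large and the approximation error stays small. The constraints in Definition 3 make this construction possible.

### A.1 From arbitrary mechanisms to additive noise

**Lemma 3.** For every $\varepsilon$-DP mechanism $\mathcal M$, there are precisions $\tau$ and a random $Z\in U$ such that:

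- $V_W(\tau)\le\mathrm{err}_W(\mathcal M)$ for all $W$;
- $\mathbb E\|Z_A\|^2=m_A$ for all $A$;
- $Z$ hides every $\phi(x)$ at cost $\varepsilon$;
- $\|\tau\|^2\le1.1\,\varepsilon^2$.

*Proof.* Let $Q$ stack the workload marginals. Let $D_R$ contain each record with an independent multiplicity, uniform on $\{0,\dots,R-1\}$. Put $\xi_R=\mathcal M(D_R)-Q(D_R)$, and let $\xi'_R$ be the error on $D_R$ with one more copy of $x$. The laws of $\xi_R$ and $\xi_R'$ are within total variation distance $1/R$. By privacy, the laws of $\xi_R$ and $\xi_R'+Q(\{x\})$ are within a factor $e^\varepsilon$ of each other.

The second moments are bounded, so $\xi_R$ has a weak limit $\xi$ along a subsequence. The two inequalities between the laws pass to the limit on bounded continuous nonnegative functions. Hence $\xi$ hides every $Q(\{x\})$ at cost $\varepsilon$. By Fatou's lemma, $\mathbb E\|\xi_W\|^2\le N_W\,\mathrm{err}_W(\mathcal M)$.

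Write $\xi_W=\sum_{A\subseteq W}J_{W,A}\xi_{W,A}$. For each $A$, choose the $W\supseteq A$ that minimizes $\mathbb E\|\xi_{W,A}\|^2$. The minimum is positive, because $\xi_{W,A}$ hides $u_A(x)\neq0$. Call it $m_A/\tau_A^2$, and put $Z_A=\tau_A\xi_{W,A}$. The first three claims follow from (3) and (4).

The likelihood ratio $L$ of $Z+\phi(x)$ to $Z$ has mean 1 and lies in $[e^{-\varepsilon},e^\varepsilon]$. Its variance is therefore at most $(e^\varepsilon-1)(1-e^{-\varepsilon})\le1.1\varepsilon^2$. By Cauchy–Schwarz,
$$\|\tau\|^4=\big(\mathbb E(L-1)\langle Z,\phi(x)\rangle\big)^2\le1.1\varepsilon^2\,\mathbb E\langle Z,\phi(x)\rangle^2 .$$
By (2), the last expectation averages to $\|\tau\|^2$ over $x$. ∎

### A.2 From additive noise to a bounded function

**Lemma 4.** Let $Z\in\mathbb R^m$ have finite second moment, and let $\lambda>0$. There are jointly distributed vectors $s,\theta$, with $\theta$ standard Gaussian, such that:

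1. $|\langle s,v\rangle|\le\varepsilon+\|v\|^2/(2\lambda^2)$ for every $v$ that $Z$ hides at cost $\varepsilon$;
2. $\mathbb Es_j^2\le\lambda^{-2}$ and $\mathbb Es_j\theta_j\ge(\mathbb EZ_j^2+\lambda^2)^{-1/2}$ for every coordinate $j$.

*Proof.* Let $Y=Z+\lambda G$, where $G$ is an independent standard Gaussian. Let $f$ be the smooth positive density of $Y$, and put $s=\mathbb E[G\mid Y]/\lambda$. Then $\mathbb Es_j^2\le\lambda^{-2}$. By hiding and Jensen's inequality,
$$e^\varepsilon\ge\frac{f(Y\pm v)}{f(Y)}=\mathbb E\big[e^{\mp\langle G,v\rangle/\lambda-\|v\|^2/(2\lambda^2)}\mid Y\big]\ge e^{\mp\langle s,v\rangle-\|v\|^2/(2\lambda^2)}.$$
This proves the first claim.

Let $g$ be the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$. Define $T(y)=\Phi^{-1}(\int_{-\infty}^yg)$ and $\theta_j=T(Y_j)$. The $\theta_j$ are independent standard Gaussians, and $T'=g/\gamma(T)$.

Since $g$ is a Gaussian convolution, $\mathbb E[s_j\mid Y_1,\dots,Y_j]=-g'(Y_j)/g(Y_j)$. Integration by parts gives $\mathbb Es_j\theta_j=\mathbb ET'(Y_j)$. The boundary terms vanish along suitable sequences because $g|T|$ is integrable. Finally,
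$$\ln\mathbb ET'(Y_j)\ge\mathbb E\ln g(Y_j)+\tfrac12\ln(2\pi e)\ge-\tfrac12\ln\mathbb EY_j^2 ,$$
by Jensen's inequality and the maximum entropy property of the Gaussian. ∎

### A.3 From the privacy cost to a tree

Fix $\tau$ and $Z$ from Lemma 3, and a feasible $h$ in Definition 3. Call $h(\mathcal B)=\sum_{A\in\mathcal B}h_A$ the *mass* of a family $\mathcal B$. Every $h_A$ is at most 1, so the term $A=\emptyset$ contributes at most $2\varepsilon$ to the cost. Fix $1\le r\le k$, and let $\mathcal A_r$ be the sets of size $r$. We will bound $\sum_{A\in\mathcal A_r}\tau_A\sqrt{h_A}$.

**Splitting a family.** Suppose every set in a nonempty $\mathcal B\subseteq\mathcal A_r$ contains $C$, where $|C|<r$. With $S=\bigcup\mathcal B$,
$$\sum_{i\in S\setminus C}h(\{A\in\mathcal B:i\in A\})\le k\,\ell(C,S)\le3k\sum_{i\in S\setminus C}\ln n_i .$$
So for some $i\in S\setminus C$, the sets containing $i$ have mass at most $3k\ln n_i$. Remove them and repeat. This partitions $\mathcal B$ into *classes* indexed by distinct attributes $i\notin C$. Every set in class $i$ contains $i$, and the class has mass at most $3k\ln n_i$.

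**Building the tree.** Let the threshold $\Lambda$ be either $60k^2$ or $3k\ln n_{\max}$. Each node $v$ has a family $\mathcal B_v$. Internal nodes have a core $C_v$, and nodes other than the root have a label set $I_v$. The root is internal, with family $\mathcal A_r$ and core $\emptyset$. At an internal node $v$, split $\mathcal B_v$ using $C=C_v$.

- A class $i$ of mass above $\Lambda$ becomes an internal child, with label set $\{i\}$ and core $C_v\cup\{i\}$. It contains at least two sets, so its core has size below $r$.
- The other classes are merged greedily into leaves of mass at most $2\Lambda$, all but at most one of which have mass above $\Lambda$. The label set of a leaf consists of the indices of its classes.

The depth is at most $r$, and siblings have disjoint label sets. If $\Lambda=3k\ln n_{\max}$, every child of the root is a leaf.

If $\Lambda=60k^2$, consider an internal node $v$ with label $i$, and let $|v|$ be the number of nodes in its subtree. Each level of the subtree has at most $h(\mathcal B_v)/\Lambda$ nodes of mass above $\Lambda$. Each internal node has at most one child of smaller mass. Since $\Lambda<h(\mathcal B_v)\le3k\ln n_i$, we get
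$$|v|\le2k\,h(\mathcal B_v)/\Lambda\le0.1\ln n_i,\qquad \ln n_i>20k.\tag{6}$$

**Separating the levels.** Color the attributes independently and uniformly from $\{1,\dots,k\}$. A set $A$ in a leaf at depth $j$ passed through classes $i_1,\dots,i_j$. Say that $A$ *survives* if each $i_a$ has color $a$ and its other attributes have colors above $j$. This has probability at least $\pi_0$, where $\pi_0=k^{-k}$ for the first threshold and $\pi_0=1/(ek)$ for the second.

Fix a coloring whose survivors $\mathcal F$ carry at least a $\pi_0$ fraction of $\sum_{\mathcal A_r}\tau_A\sqrt{h_A}$. Delete all other sets, all nodes that become empty, and all labels whose color differs from their node's depth. For each remaining leaf $w$, let $t_w^2=\sum_{A\in\mathcal B_w}\tau_A^2$. By Cauchy–Schwarz,
$$\sum_{A\in\mathcal A_r}\tau_A\sqrt{h_A}\le\frac{\sqrt{2\Lambda}}{\pi_0}\sum_{\text{leaves }w}t_w.\tag{7}$$
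Each set in a leaf $w$ at depth $j$ now consists of the parent's core, one attribute of $I_w$, and attributes of colors above $j$.

### A.4 From the tree to a distribution on records

Apply Lemma 4 with $\lambda=20$ to $(Z_A)_{A\in\mathcal F}$, using an orthonormal basis of each $U_A$. By Jensen's inequality, $\mathbb E\langle s_A,\theta_A\rangle\ge m_A/\sqrt{1+\lambda^2}$. Hence
$$\mathbb E\|\lambda s_A-\theta_A\|^2\le m_A\big(2-2\lambda/\sqrt{1+\lambda^2}\big)\le m_A/\lambda^2.$$
For each leaf $w$, define
$$H_w(x)=\sum_{A\in\mathcal B_w}\tau_A\langle\theta_A,u_A(x)\rangle,\qquad \tilde H_w(x)=\lambda\sum_{A\in\mathcal B_w}\tau_A\langle s_A,u_A(x)\rangle .$$
From now on, $\mathbb E$ and $\|\cdot\|_{L^2}$ refer to $(s,\theta)$ and an independent uniform record $x$. By (2) and Lemmas 3 and 4,
$$\|\tilde H_w\|_{L^2}\le t_w,\qquad\|\tilde H_w-H_w\|_{L^2}\le t_w/20,\qquad\sum_w\tilde H_w(x)\le21\varepsilon\ \text{ for all }x.\tag{8}$$

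We define functions of $(x,\theta)$ from the leaves upward. For a leaf, let
$$\kappa_w=1+\mathbb 1[H_w>0]-\mathbb E_{I_w}\mathbb 1[H_w>0].$$
For an internal node $v$, let $f_v$ be the product of $\kappa_w$ over its children $w$. If $v$ is not the root, let
$$\bar f_v=\mathbb E_{I_v}f_v,\qquad\kappa_v=\frac{f_v}{\max(1,\bar f_v)}+(1-\bar f_v)_+ .$$
By induction, each node $w$ at depth $j\ge1$ has three properties:

- $0\le\kappa_w\le2^{|w|}$;
- $\mathbb E_{I_w}\kappa_w=1$;
- $\kappa_w$ depends on $x$ only through its parent's core, $I_w$, and the attributes of colors above $j$.

Thus sibling factors can be averaged out one at a time, and $\mathbb E_xf_v=1$. In particular, $f_{\rm root}$ is a probability density on records. The next lemma shows that the normalization at internal nodes changes little.

**Lemma 5.** Every internal node $v$ other than the root satisfies $\|\kappa_v-f_v\|_{L^2}\le0.01/k$.

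*Proof.* Renaming the values within attributes preserves the law of $\theta$, commutes with the construction, and acts transitively on records. So $\mathbb E_\theta f_v(x)$ does not depend on $x$, and it equals 1.

Let $I_v=\{i\}$, and fix all attributes of $x$ except $i$. For $a\in X_i$, let $\Theta_a$ list the values $\langle\theta_A,u_A(x')\rangle$ for all $A\in\mathcal B_v$ and all records $x'$ that have $x'_i=a$ and agree with $x$ on $C_v\setminus\{i\}$. The construction below $v$ averages only over attributes outside $C_v$. Hence $f_v(x)=g(\Theta_{x_i})$ for a function $g$ that does not depend on $x_i$, with $0\le g\le2^{|v|}$.

Every $A\in\mathcal B_v$ contains $i$. By (1), the $\Theta_a$ are centered and jointly Gaussian, with a common covariance $\Sigma$ and cross-covariances $-\Sigma/(n_i-1)$. Gebelein's inequality [22] states that two such vectors with cross-covariance $\rho\Sigma$ satisfy $|\mathrm{Cov}(g(\Theta),g(\Theta'))|\le|\rho|\,\mathrm{Var}\,g(\Theta)$. It follows in any dimension by expanding $g$ in Hermite polynomials. Therefore
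$$\mathbb E_\theta(\bar f_v-1)^2\le2\,\mathrm{Var}(g)/n_i\le2\cdot4^{|v|}/n_i .$$
By definition, $|\kappa_v-f_v|\le2^{|v|}|\bar f_v-1|$. Using (6),
$$\|\kappa_v-f_v\|_{L^2}\le4^{|v|}\sqrt{2/n_i}\le\sqrt2\,n_i^{-1/3}\le\sqrt2\,e^{-20k/3}\le0.01/k.\qquad∎$$

### A.5 Proof of Theorem 2

Fix a leaf $w$, and let $v_0,\dots,v_j=w$ be the path to it from the root. For $1\le a\le j$, the function $\tilde H_w$ depends on attributes of color $a$ only through $I_{v_a}$. Averaging out the siblings of $v_a$ therefore gives
$$\mathbb Ef_{v_{a-1}}\tilde H_w=\mathbb E\kappa_{v_a}\tilde H_w.$$
For $a<j$, replacing $\kappa_{v_a}$ by $f_{v_a}$ changes this by at most $0.01t_w/k$, by Lemma 5 and (8). Hence
$$\mathbb Ef_{\rm root}\tilde H_w\ge\mathbb E\kappa_w\tilde H_w-0.01t_w\ge\mathbb E\kappa_wH_w-0.11t_w,\tag{9}$$
where the second step uses $0\le\kappa_w\le2$ and (8).

By (2), $\mathbb E_{I_w}H_w=0$. Also $H_w(x)\sim N(0,t_w^2)$ for each $x$. So
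$$\mathbb E\kappa_wH_w=\mathbb E(H_w)_+=t_w/\sqrt{2\pi}.\tag{10}$$
Together, (9) and (10) give $\mathbb Ef_{\rm root}\tilde H_w\ge t_w/4$. Since $f_{\rm root}$ is a density, summing over the leaves and using (8) gives $\sum_wt_w\le84\varepsilon$.

Substitute this in (7) and sum over $r$:
$$\mathrm{pure}(\tau)\le\big(2+84k\sqrt{2\Lambda}/\pi_0\big)\,\varepsilon .$$
The two thresholds give the two bounds on $K$. ∎

## Appendix B: The Other Proofs for PurePlanner

**Proof of Lemma 1.** The component of $G$ orthogonal to $v$ is independent noise, so we may work in one dimension. The density is $f=(1-q)\gamma+q\psi$, where $\psi$ is the convolution of $\gamma$ with the Laplace density. Note that $|\psi'|\le\psi$.

Put $b=\sqrt{2\ln(1/q)}\ge1$. It suffices to show $|f'|\le(1+b)f$. This is immediate for $|z|\le1+b$. By symmetry, it remains to show $u\gamma(z)\le qb\,\psi(z)$ for $z=1+b+u$ with $u>0$. We have
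$$\psi(z)\ge\tfrac12\int_{-\infty}^ze^{y-z}\gamma(y)\,dy=\tfrac12e^{1/2-z}\Phi(z-1)\ge\tfrac14e^{1/2-z}.$$
Therefore
$$u\gamma(z)/\psi(z)\le4u\gamma(b+u)\le4qu\gamma(u)\le4q\gamma(1)<qb.\qquad∎$$

**Proof of Theorem 1.** For each $x$, apply Lemma 1 to $v=(\varepsilon/a)b(x)$, add the other spikes, and rescale. The noise then hides $b(x)$ at cost $\varepsilon$. It has mean zero. Before rescaling, the covariance of the spike sum has trace at most $2\beta$, so it is at most $2\beta\,\mathrm{Id}$. ∎

**Proof of Theorem 3.** We have $1+\sqrt{2\ln(1/q_{C,S})}\le4\sqrt{k\,\ell(C,S)}$. Apply Lemma 1 to the spike at $c=x_S$. It shows that $Z$ hides $\phi^{C,S}(x)$ at cost $4\sqrt{k\,\ell(C,S)}\,t_{C,S}$. By Cauchy–Schwarz, these costs sum to at most
$$4\sqrt k\Big(\sum_{C,S}\mu_{C,S}\,\ell(C,S)\Big)^{1/2}\Big(\sum_{C,S}\frac{t_{C,S}^2}{\mu_{C,S}}\Big)^{1/2}=4\Big(kB\sum_A\frac{\tau_A^2}{w_A}\Big)^{1/2}\le\varepsilon .$$
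So $Z$ hides $\phi(x)$ at cost $\varepsilon$.

The noise has mean zero, so (3) gives unbiasedness. Summing a returned table over attribute $i$ removes the terms with $i\in A$ and leaves the same formula for $W\setminus\{i\}$. This gives consistency.

By (2), the covariance of $Z$ is block diagonal. On $U_A$ it is $(1+\nu_A)\,\mathrm{Id}$, where
$$\nu_A=\sum_{\substack{\mu_{C,S}>0\\A\in[C,S]}}\frac{2q_{C,S}N_S}{m_A}\Big(\frac{\mu_{C,S}\,\tau_A}{w_A\,t_{C,S}}\Big)^2.\tag{11}$$
The squared factor is at most 1, and $N_S/m_A\le N_S/m_C\le2^kN_{S\setminus C}$. So each term is at most $2^{-k-1}/N_{S\setminus C}$. Along a chain, $\sum_S1/N_{S\setminus C}\le2$, and there are at most $2^k$ choices of $C\subseteq A$. Thus $\nu_A\le1$. The variance of each cell is (4) with term $A$ multiplied by $1+\nu_A$. ∎

**Proof of Lemma 2.** Definition 3 is a strictly feasible concave program on a bounded set. Lagrange duality gives
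$$\mathrm{pure}(\tau)=\min_{\mu\ge0}\Big(B+\sum_A\frac{\tau_A^2}{4w_A}\Big)=\min_{\mu\ge0}\Big(B\sum_A\frac{\tau_A^2}{w_A}\Big)^{1/2},$$
where the second step optimizes the scale of $\mu$. Every $y$ defines such a $\mu$. Conversely, given $\mu$, put $y_C=\sum_S\mu_{C,S}$ and $y_{C,i}=\sum_{S\ni i}\mu_{C,S}$. This preserves $B$ and does not decrease any $w_A$. ∎

**Proof of Theorem 5.** Both $|\mathcal A|$ and $2^k$ are at most $n_{\rm cells}$, so (5) has polynomial size.

The point with $y_C=1/|\mathcal A|$, $y_{C,i}=0$ and $\tau_A=\varepsilon/(4\sqrt k|\mathcal A|)$ is feasible. Averaging any feasible point with it multiplies the loss by at most 4. We may therefore impose $1/(8\sqrt k|\mathcal A|)\le\tau_A/\varepsilon\le1$. On this bounded region the loss varies by at most a polynomial factor. The ellipsoid method then gives a constant-factor solution in polynomial time, and any slight infeasibility is removed by rescaling.

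The residual tables have $\sum_{C\in\mathcal A}N_C\le2^kn_{\rm cells}$ cells in total. At most $(d+1)|\mathcal A|$ intervals have positive weight. The expected number of nonzero spikes is
$$\sum_{\mu_{C,S}>0}q_{C,S}N_S\le4^{-k}\sum_CN_C\le n_{\rm cells}.$$
Each spike, like each data record, changes at most one cell per table before $P_A$ is applied. ∎

## Appendix C: Proofs for $k$-way Marginals

**Proof of Corollary 1.** For the upper bound, take all precisions equal to $\tau_0$. By Example 2,
$$\mathrm{pure}(\tau)\le\tau_0\min\Big\{|\mathcal A|,\ \sqrt{|\mathcal A|(1+d\ln n)}\Big\},$$
and $|\mathcal A|\le2^kM$. Apply Lemma 2 and Theorem 3.

For the lower bound, put $h_A=h_0=\min\{1,d\ln n/(kM)\}$ on sets of size $k$, and $h_A=0$ elsewhere. An interval with $|C|<k$ contains at most $|S\setminus C|\binom{d-1}{k-1}=|S\setminus C|\,kM/d$ sets of size $k$, so $h$ is feasible. Theorem 2 gives $\sum_{|A|=k}\tau_A\le K\varepsilon/\sqrt{h_0}$. By (4) and convexity, $\mathrm{OPT}\ge4^{-k}M^2h_0/(K\varepsilon)^2$. ∎

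**Proof of Theorem 6.** Put $p=(1-1/n)^k$.

*Upper bound.* Divide a Gaussian privacy cost of $1-d^{-1/2}$ equally among the residuals of size $k$, and divide the rest equally among the $O(d^{k-1})$ smaller ones. Then $V_W=(1+o(1))p^2M$. Apply Theorem 1 with $\beta=1/d$.

*Setting up the lower bound.* Take $\tau$ and $Z$ from Lemma 3. Let $\bar\tau^{-2}$ be the average of $\tau_A^{-2}$ over $|A|=k$. By (4), the mechanism's average error is at least $p^2/\bar\tau^2$.

Define the unit vectors $u(x)=M^{-1/2}(u_A(x))_{|A|=k}$, in dimension $m=M(n-1)^k$. The noise $(\bar\tau Z_A/\tau_A)_{|A|=k}$ has expected squared norm $m$. It hides every $t\,u(x)$ at cost $\varepsilon$, where $t^2=M\bar\tau^2\le\|\tau\|^2\le1.1$. Apply Lemma 4 to this noise with a fixed $\lambda>0$.

Fix $c,\delta>0$ with $(1+2\delta)c<c_{n,k}$, and let $T=cd$. Define
$$H(x)=\sqrt T\langle\theta,u(x)\rangle,\qquad F(x)=e^{H(x)-T/2}\,\mathbb 1[H(x)\le(1+\delta)T],\qquad v=\mathbb E_xF(x)u(x).$$
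We claim that
$$\mathbb E\|v-\sqrt T\,\theta/m\|^2=o(T/m).\tag{12}$$
Assume this for now. Since $F\ge0$ and $\mathbb EF\le1$, Lemma 4, Jensen's inequality and Cauchy–Schwarz give
$$\varepsilon+\frac{t^2}{2\lambda^2}\ge t\,\mathbb E\langle s,v\rangle\ge t\sqrt T\big((1+\lambda^2)^{-1/2}-o(1)\big).$$
Because $t^2=o(t\sqrt T)$, we obtain $\bar\tau^{-2}=M/t^2\ge(1-o(1))\,cMd/((1+\lambda^2)\varepsilon^2)$. The $o(1)$ term does not depend on the mechanism. Letting $\lambda,\delta\to0$ and $c\to c_{n,k}$ proves the lower bound.

*Proof of (12).* Tilting by $e^{H-T/2}$ gives $H$ the law $N(T,T)$. Hence $\mathbb E\langle v,\theta\rangle=(1-o(1))\sqrt T$, and it suffices to show $\mathbb E\|v\|^2\le(1+o(1))T/m$.

For independent uniform records $x,x'$, put $R=\langle u(x),u(x')\rangle$ and $\Psi=\mathbb E_\theta F(x)F(x')$. Then $\mathbb E\|v\|^2=\mathbb ER\Psi$. By (2), $\mathbb ER=0$ and $\mathbb ER^2=1/m$.

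By Gaussian tilting, $\Psi$ equals $e^{TR}$ times the probability that two $N(T(1+R),T)$ variables are both at most $(1+\delta)T$. For $R\le0$, that probability is at least $1-2e^{-\delta^2T/2}$. So for every $R$,
$$R\Psi\le Re^{TR}+2e^{-\delta^2T/2}.\tag{13}$$
For $R\ge0$, put $\alpha=1/(1+R)$ and $Y=H(x)+H(x')\sim N(0,2T(1+R))$. Where $F(x)F(x')\neq0$, we have $Y\le\alpha Y+2(1-\alpha)(1+\delta)T$. Taking expectations gives
$$\Psi\le\exp\big((1+2\delta)\,TR_+/(1+R_+)\big).\tag{14}$$
This also holds for $R<0$, since then $\Psi\le1$.

Let $\rho$ be the average of the $\rho_i$ in (1). It takes $d+1$ values. By the Chernoff bound, each has probability at most $e^{-d\,\mathrm{kl}(\rho)}$. By Pinsker's inequality, $\mathrm{kl}(\rho)\ge\rho^2/2$. Also, $MR$ is the $k$th elementary symmetric polynomial in the $\rho_i$. There are two cases.

**Case 1: $|\rho|>d^{-2/5}$.** Comparing sampling with and without replacement gives $R=\rho^k+O(1/d)$. By (14) and the definition of $c_{n,k}$, we have $\Psi=O(e^{(1-\zeta)d\,\mathrm{kl}(\rho)})$ for a fixed $\zeta>0$. So both the probability of these pairs and their contribution to $\mathbb E|R|\Psi$ are $O(d\,e^{-\zeta d^{1/5}/2})=o(T/m)$.

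**Case 2: $|\rho|\le d^{-2/5}$.** For every $j\ge1$, the $j$th power sum of the $\rho_i$ is at most $d^{3j/5}$ in absolute value. Newton's identities then give $R=O(d^{-2k/5})$. Since $k\ge3$, we have $TR=o(1)$ and $Re^{TR}=R+(1+o(1))TR^2$. By $\mathbb ER=0$ and Case 1, the term $R$ contributes $o(T/m)$. So by (13), these pairs contribute at most $(1+o(1))T/m$.

This proves (12).

*The constants.* For $n=2$, we have $\mathrm{kl}(\rho)\ge\rho^2/2+\rho^4/12$. With $z=|\rho|$, the expression defining $c_{2,k}$ is at least $1/(2z)+z^2/2+z/12$. This exceeds 1, because the minimum of $6z^3+z^2-12z+6$ over $z\ge0$ is greater than $0.09$.

Next fix $n$ and let $k\to\infty$. The expression is at least $|\rho|^{2-k}/2$, which diverges uniformly when $|\rho|$ is bounded away from 1. It is also at least $2\,\mathrm{kl}(\rho)$, which tends to $2\ln n$ as $|\rho|\to1$.

Finally, let $n$ be large. If $|\rho|\le1/(4\ln n)$, which includes all negative $\rho$, the expression is at least $1/(2|\rho|)\ge2\ln n$. Otherwise, use $\mathrm{kl}(\rho)\ge\rho\ln(n\rho/e)$ and $\rho(1+\rho^{-k})\ge2$ to get the bound $2\ln(n/(4e\ln n))$. Taking $\rho=1$ shows $c_{n,k}\le2\ln n$, so both limits follow. ∎

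**Proof of Theorem 7.** Let $\chi(x)\in\{\pm1\}^M$ list the parities of size $k$. Each parity is a signed sum of the $2^k$ cells of a marginal. Unbiased linear reconstruction therefore gives vectors $L_j$ with $\chi(x)=\sum_jb_j(x)L_j$. Put $F=\sum_j\|L_j\|^2$. The parity estimates have total variance $2F/\varepsilon^2$, so the average cell variance is at least $2F/(4^kM\varepsilon^2)$.

Let $\Pi$ project onto the orthogonal complement of the $\lfloor M/2\rfloor$ longest $L_j$. Then $\|\Pi L_j\|^2\le2F/M$ for all $j$. Since $\mathbb E_x\chi\chi^T=\mathrm{Id}$ and $\|b(x)\|_1\le1$,
$$M/2\le\mathbb E_x\langle\chi,\Pi\chi\rangle\le\mathbb E_x\max_j|\langle\chi,\Pi L_j\rangle|.$$
Hypercontractivity [23, Theorem 9.21] states that $\|g\|_{L^q}\le(q-1)^{k/2}\|g\|_{L^2}$ for $q\ge2$ and every $g$ of degree at most $k$ on the cube. With $q=2+\ln M$, the right side above is at most
$$(q-1)^{k/2}\Big(\sum_j\|\Pi L_j\|^q\Big)^{1/q}\le e\,(1+\ln M)^{k/2}\sqrt{2F/M}.$$
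Hence $F\ge M^3/(8e^2(1+\ln M)^k)$, which gives the claim. ∎
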